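# A 19/27-Approximation for Weighted Latin Square Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each way of placing a color in an empty cell of a partial latin square earns a nonnegative weight. How much weight can be collected in polynomial time? For unit weights, Kumar, Russell and Sundaram used matchings to collect half the value of the natural linear relaxation. We give a deterministic algorithm that collects at least $19/27>0.7037$ of the value of the same relaxation, for arbitrary nonnegative weights. The best earlier factor we know of, either for the weighted problem or against this relaxation, is $0.669$. The gain comes from rounding a vertex of the relaxation and from exploiting the symmetry between rows, columns and colors. No factor above $5/6$ holds against this relaxation for all weights. For unit weights measured against the integer optimum, we do not improve the factor $3/4-\varepsilon$ given by local search.

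## 1 Motivation

### 1.1 Optical Networks

A *partial latin square* (PLS) of order $n$ is an $n\times n$ array in which some cells hold a color from $[n]=\{1,\dots,n\}$, with no color repeated in a row or column. Such an array describes the state of a latin router [2]: color $k$ in cell $(i,j)$ means that wavelength $k$ connects input $i$ to output $j$. Kumar, Russell and Sundaram [13] asked how many connections can be added without disturbing those already in place. This is the *partial latin square extension problem* (PLSE).

Connections need not be equally valuable, so we allow each one its own weight.

**Definition 1** Weighted PLSE: *Given a PLS $L$ and rational weights $w_{ijk}\ge0$, fill some empty cells of $L$ so that the result is a PLS and the total weight added is as large as possible. Placing color $k$ in cell $(i,j)$ adds weight $w_{ijk}$.*

The main theorem of [13] is a factor of $1/2$ for unit weights, and it holds against the optimum of a linear program. Our main result, Theorem 6, raises the factor to $19/27$ against the same linear program and allows all nonnegative weights. The algorithm solves one linear program and $n$ bipartite matching problems.

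### 1.2 Other Applications

We allow the set of permitted placements to be arbitrary. The factor $19/27$ therefore also applies, with nonnegative weights, to the following problems:

- the packing form of the planar three-index assignment problem;
- maximum weight edge-disjoint triangle packing in tripartite graphs;
- maximum weight partial list edge-coloring of simple bipartite graphs.

In the second problem, the three vertex classes are the rows, columns and colors, and the triangles are the permitted placements. In the third, the edges are cells and their lists give the permitted colors.

## 2 Previous Work

Colbourn [5] proved that it is **NP**-complete to decide whether a PLS can be completed. Approximation began with the factors $1/3$ and $1/2$ of [13], and has since followed two routes.

The first is linear programming. Gomes, Regis and Shmoys [9] reached $1-1/e$ by drawing a random matching independently for each color. Katz-Rogozhnikov and Sviridenko [11] obtained $0.669$ for the weighted problem, in its guise as planar three-index assignment, by rounding the linear relaxation with dependent contention resolution. The weighted problem also arises in resource allocation, where Kawase, Roy and Sanpui [12] give a factor of $1-1/e$.

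The second route treats the problem as 3-set packing and applies local search. For unit weights, Hajirasouliha, Jowhari, Kumar and Sundaram [10] obtained $2/3-\varepsilon$ in this way, and they also proved **APX**-hardness. The set packing algorithms of Cygan [6] and of Fürer and Yu [8] raise this to $3/4-\varepsilon$. For general weights, the recent algorithm of Wang, Yu and Yu [16] gives $2/3-\varepsilon$. These guarantees compare the output with the integer optimum.

The table compares our result with the best earlier bounds known to us. We improve the first three rows, but not the fourth.

| Weights | Compared with | Earlier factor | This paper |
|---|---|---|---|
| nonnegative | integer optimum | $0.669$ [11] | $19/27$ |
| nonnegative | linear program | $0.669$ [11] | $19/27$ |
| unit | linear program | $0.669$ [11] | $19/27$ |
| unit | integer optimum | $3/4-\varepsilon$ [6, 8] | not improved |

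Several of our ingredients are known. The rounding step is a weighted form of the one in [9], made deterministic in the manner of Ageev and Sviridenko [1]. The sparsity of vertex solutions was used for hypergraph matching by Füredi [7] and by Chan and Lau [4]. Extracting a matching from the support of a vertex is familiar from Lenstra, Shmoys and Tardos [14]. Our contribution is Lemmas 2 and 3, which turn sparsity into a bound on the collisions caused by rounding. The bound holds for every subset of the support, and this is what lets it handle weights.

Section 3 sets up notation and proves these lemmas. Section 4 presents and analyzes the algorithm. Section 5 discusses the integrality gap, and Section 6 ends with a conjecture.

## 3 Preliminaries

### 3.1 Definitions and Notations

An *entry* is a triple $t=(i,j,k)\in[n]^3$, read as color $k$ in cell $(i,j)$. Let $r\in\{1,2,3\}$.

- A *line of direction $r$* is a set of $n$ entries obtained by varying coordinate $r$ and fixing the other two.
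- A *plane of direction $r$* is a set of $n^2$ entries obtained by fixing coordinate $r$.

Every entry lies on exactly three lines. A plane of direction $r$ meets each line of direction $r$ in exactly one entry. Each line of the other two directions is contained in exactly one plane of direction $r$.

A PLS is the same thing as a set of entries that meets every line at most once. Given a PLS $L$, let $T(L)$ be the set of entries none of whose three lines meets $L$. The extensions of $L$ are exactly the sets $L\cup A$ with $A\subseteq T(L)$ a PLS.

From now on, $T\subseteq[n]^3$ is an arbitrary set of permitted entries with weights $w_t\ge0$, and we seek a PLS $A\subseteq T$ of large weight. Weighted PLSE is the case $T=T(L)$. Vectors indexed by $T$ are taken to be zero outside $T$, and we write $x(U)=\sum_{t\in U}x_t$. Define

$$
\mathfrak L(T)=\{x\in\mathbb R^T \mid x\ge0,\ x(\ell)\le1\text{ for every line }\ell\},
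\qquad
\phi(T,w)=\max_{x\in\mathfrak L(T)}w\cdot x .
$$

For $T=T(L)$ and unit weights, this is the linear program of [13] with the fixed variables removed. Thus the entries of $L$ do not count toward the objective. Every PLS $A\subseteq T$ satisfies $w(A)\le\phi(T,w)$.

### 3.2 Vertices and Lines: Three Lemmas

Suppose the entries of a line are chosen independently with probabilities $u_1,\dots,u_n$ that sum to $1$. At least one is chosen with probability $1-\prod_i(1-u_i)$. This can be close to $1-1/e$, but if only three of the $u_i$ are nonzero it is at least $1-(2/3)^3=19/27$.

At a vertex of $\mathfrak L(T)$, lines carry at most three nonzero coordinates on average. That alone is not enough, because the value of the solution might be concentrated on the crowded lines. We use the following sharper form of sparsity.

**Lemma 1** *Let $x$ be a vertex of $\mathfrak L(T)$ with support $S$. One can assign to each $t\in S$ a line $\lambda(t)$ containing $t$, so that different entries receive different lines.*

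**Proof:** Consider the incidence matrix whose rows are lines and whose columns are entries. Its columns indexed by $S$ are linearly independent. Otherwise there is a nonzero $z$, supported on $S$, with $z(\ell)=0$ for every line $\ell$. Then $x\pm\delta z\in\mathfrak L(T)$ for small $\delta>0$, and $x$ is not a vertex.

Let $U\subseteq S$. The $|U|$ columns indexed by $U$ are independent, and they vanish outside the rows of the lines that meet $U$. So at least $|U|$ lines meet $U$, and Hall's theorem gives the assignment. $\square$

The next lemma concerns a single line. Its last term is a correction that asks more of sparse lines and less of crowded ones. Put
$$h(u)=\min\{u,\,1/7\}.$$

**Lemma 2** *If $u_1,\dots,u_n\ge0$ and $\sum_iu_i\le1$, then*
$$
1-\prod_i(1-u_i)\ \ge\ \frac{19}{27}\sum_iu_i+\frac4{27}\Big(3\max_ih(u_i)-\sum_ih(u_i)\Big).\tag{1}
$$

**Proof:** Call $u_i$ *large* if $u_i>1/7$, and let $j$ be the number of large values. Then $0\le j\le6$.

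*Case 1: $j=0$.* Let $m$ be a greatest value and let $b\le1-m$ be the sum of the other $n-1$ values. The right side of (1) equals
$$\tfrac{19}{27}(m+b)+\tfrac4{27}(2m-b)=m+\tfrac59b .$$
The left side is at least
$$1-(1-m)e^{-b}=m+(1-m)(1-e^{-b}).$$
The function $1-e^{-b}$ is concave on $[0,1-m]$ and vanishes at $0$. Hence
$$(1-m)(1-e^{-b})\ \ge\ b\,(1-e^{-(1-m)})\ \ge\ b\,(1-e^{-6/7})\ \ge\ \tfrac59b,$$
where the last step uses $e^{6/7}>9/4$.

*Case 2: $1\le j\le6$.* Let $a$ be the sum of the large values and $b$ the sum of the rest. Then $j/7\le a\le1$ and $0\le b\le1-a$. We have $\max_ih(u_i)=1/7$ and $\sum_ih(u_i)=j/7+b$. The arithmetic-geometric mean inequality and $1-u\le e^{-u}$ give
$$\prod_i(1-u_i)\le(1-a/j)^je^{-b}.$$
It is therefore enough to show that
$$
G_j(a,b)=1-\Big(1-\frac aj\Big)^je^{-b}-\frac{19}{27}a-\frac59b-\frac{4(3-j)}{189}
$$
is nonnegative. Since $G_j$ is concave in $b$, we need only consider $b=1-a$ and $b=0$.

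*The boundary $b=1-a$.* Here
$$
G_j(a,1-a)=\frac{72+4j}{189}-q_j(a),
\qquad\text{where}\quad
q_j(a)=\Big(1-\frac aj\Big)^je^{a-1}+\frac{4a}{27}.
$$
Differentiating,
$$
q_j'(a)=\frac4{27}-\frac aj\Big(1-\frac aj\Big)^{j-1}e^{a-1}.\tag{2}
$$

Suppose $j\ge3$. For $v\in[0,1]$ we have $v(1-v)^{j-1}\le v(1-v)^2\le4/27$, so $q_j'\ge0$ on $[0,1]$. Thus $q_j(a)\le q_j(1)=(1-1/j)^j+28/189$. It remains to check that $(1-1/j)^j\le(44+4j)/189$:

| $j$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $(1-1/j)^j$ | $8/27$ | $0.3164\ldots$ | $0.3276\ldots$ | $0.3348\ldots$ |
| $(44+4j)/189$ | $8/27$ | $0.3174\ldots$ | $0.3386\ldots$ | $0.3597\ldots$ |

Suppose $j\in\{1,2\}$. The term subtracted in (2) is $ae^{a-1}$ or $\frac a2(1-\frac a2)e^{a-1}$, and both increase on $[0,1]$. So $q_j$ is concave there and lies below each of its tangents. From $e^{-7/10}=0.49658\ldots$ and $e^{-3/8}=0.68728\ldots$ we get
$$
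q_1(\tfrac3{10})<0.393,\quad|q_1'(\tfrac3{10})|<0.001,
\qquad
q_2(\tfrac58)<0.418,\quad|q_2'(\tfrac58)|<0.001 .
$$
Hence $q_1<0.394<76/189$ and $q_2<0.419<80/189$ throughout $[0,1]$, as required.

*The boundary $b=0$.* The function $G_j(a,0)$ is concave in $a$, so it suffices to check $a=1$ and $a=j/7$. The point $(a,b)=(1,0)$ lies on the boundary just treated. At the other end,
$$
G_j(j/7,0)=1-\Big(\frac67\Big)^j-\frac{15j+12}{189}.
$$
The right side is a concave function of the real variable $j$. It equals $0$ at $j=1$ and exceeds $0.06$ at $j=6$. It is therefore nonnegative for $1\le j\le6$. $\square$

At a vertex, the corrections in (1) have a nonnegative sum over all lines. This remains true after any set of coordinates is discarded.

**Lemma 3** *Let $x$ be a vertex of $\mathfrak L(T)$. For every $U\subseteq T$,*
$$
\sum_\ell\Big(1-\prod_{t\in\ell\cap U}(1-x_t)\Big)\ \ge\ 3\cdot\frac{19}{27}\,x(U),
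$$
*where the sum is over the lines of all three directions.*

**Proof:** Let $u_t=x_t$ for $t\in U$ and $u_t=0$ otherwise. Apply Lemma 2 to the values of $u$ on each line, and add the resulting inequalities. Every entry lies on three lines, so the sum in the statement is at least
$$
3\cdot\frac{19}{27}\,x(U)+\frac{12}{27}\Big(\sum_\ell\max_{t\in\ell}h(u_t)-\sum_th(u_t)\Big).
$$
If $h(u_t)>0$, then $t$ is in the support of $x$, and $h(u_t)\le\max_{t'\in\lambda(t)}h(u_{t'})$ for the line $\lambda(t)$ of Lemma 1. These lines are distinct. The expression in parentheses is therefore nonnegative. $\square$

## 4 An Approximation Algorithm Based on Matching

### 4.1 The Value of a Direction

Let $y\in[0,1]^T$ and let $\ell$ be a line. Choose each $t\in\ell\cap T$ independently with probability $y_t$. Let $V_\ell(y)$ be the expected largest weight of a chosen entry, counting $0$ if none is chosen. If $t_1,\dots,t_d$ are the entries of $\ell\cap T$ in order of nonincreasing weight, then
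$$
V_\ell(y)=\sum_{p=1}^dw_{t_p}\,y_{t_p}\prod_{q<p}(1-y_{t_q}).\tag{3}
$$
Put $U_\tau=\{t\in T\mid w_t>\tau\}$. Writing the expectation as the integral of its tail gives a second formula:
$$
V_\ell(y)=\int_0^\infty\Big(1-\prod_{t\in\ell\cap U_\tau}(1-y_t)\Big)\,d\tau.\tag{4}
$$
For $r\in\{1,2,3\}$, let $F_r(y)$ be the sum of $V_\ell(y)$ over the lines $\ell$ of direction $r$.

**Lemma 4** *If $x$ is a vertex of $\mathfrak L(T)$, then $\max_rF_r(x)\ge\frac{19}{27}\,w\cdot x$.*

**Proof:** By (4) and Lemma 3,
$$
F_1(x)+F_2(x)+F_3(x)\ \ge\ 3\cdot\frac{19}{27}\int_0^\infty x(U_\tau)\,d\tau\ =\ 3\cdot\frac{19}{27}\,w\cdot x .
$$
The largest of the three terms on the left is at least their average. $\square$

Optimality of $x$ cannot replace the vertex hypothesis. For $T=[n]^3$ and unit weights, the point with all coordinates $1/n$ is optimal. At that point, each ratio $F_r(x)/(w\cdot x)$ equals $1-(1-1/n)^n$, which tends to $1-1/e$.

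### 4.2 The Algorithm

To a plane $P$ we associate a bipartite graph $B_P$. Its vertices are the $2n$ lines contained in $P$, with one side for each of their two directions. Each entry of $P\cap T$ is an edge, joining the two lines of $P$ on which it lies.

MATCHING (VERTEX):

1. Compute a vertex $x$ of $\mathfrak L(T)$ with $w\cdot x=\phi(T,w)$.

2. Choose a direction $r$ that maximizes $F_r(x)$. Let $P_1,\dots,P_n$ be the planes of direction $r$. Set $y^0=x$.

3. For $k=1,\dots,n$, do the following. Give each edge $t$ of $B_{P_k}$ the weight
$$c_t=\frac{\partial F_r}{\partial y_t}(y^{k-1}),$$
and find a matching $M_k$ of $B_{P_k}$ of maximum $c$-weight. Set
$$
y^k_t=\begin{cases}1&\text{if }t\in M_k,\\0&\text{if }t\in P_k\setminus M_k,\\y^{k-1}_t&\text{otherwise.}\end{cases}
$$

4. Let $M=M_1\cup\dots\cup M_n$. From each line of direction $r$ that meets $M$, keep one entry of $M$ of largest $w$-weight. Return the set $A$ of kept entries.

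**Lemma 5** *The set $A$ is a PLS contained in $T$, and $w(A)\ge F_r(x)$.*

**Proof:** By construction $A\subseteq M\subseteq T$. A line whose direction is not $r$ lies in a single plane $P_k$ and is a vertex of $B_{P_k}$, so it contains at most one entry of $M$. A line of direction $r$ contains at most one entry of $A$, by step 4. Hence $A$ is a PLS.

We claim that $F_r(y^k)\ge F_r(y^{k-1})$ for each $k$. By (3), $V_\ell$ is affine in any one coordinate when the others are fixed. A line of direction $r$ contains only one entry of $P_k$. So, once the coordinates outside $P_k$ are fixed, $F_r$ is jointly affine in the coordinates of $P_k\cap T$, with coefficients $c_t$. The planes are disjoint, so $y^{k-1}$ still agrees with $x$ on $P_k$. Therefore
$$
F_r(y^k)-F_r(y^{k-1})=\sum_{t\in M_k}c_t-\sum_{t\in P_k\cap T}c_tx_t .
$$
The restriction of $x$ to $P_k\cap T$ is a fractional matching of the bipartite graph $B_{P_k}$. It is thus a convex combination of matchings, and its $c$-weight is at most that of $M_k$. This proves the claim.

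Finally, $y^n$ is the indicator vector of $M$. So $V_\ell(y^n)$ is the largest weight in $\ell\cap M$, or $0$ if that set is empty. The lines of direction $r$ partition the entries, and hence
$$w(A)=F_r(y^n)\ge F_r(y^0)=F_r(x).\qquad\square$$

**Theorem 6** *For every $T\subseteq[n]^3$ and all rational weights $w\ge0$,* MATCHING (VERTEX) *runs in deterministic polynomial time and returns a PLS $A\subseteq T$ with*
$$w(A)\ \ge\ \frac{19}{27}\,\phi(T,w).$$
*In particular, it is a $\frac{19}{27}$-approximation algorithm for weighted PLSE.*

**Proof:** The bound follows from Lemmas 4 and 5.

The linear program has at most $n^3$ variables and $3n^2$ line constraints. An optimal vertex has polynomial encoding length and can be found in polynomial time [15].

After each line is sorted by weight, (3) evaluates $V_\ell$ in $O(n)$ arithmetic operations. Each $c_t$ is the difference of two such values for the line of direction $r$ through $t$, one with $y_t=1$ and one with $y_t=0$. Each matching takes $O(n^3)$ operations by the Hungarian method. Steps 2 to 4 thus use $O(n^4)$ arithmetic operations. Every coordinate of every $y^k$ is $0$, $1$ or a coordinate of $x$, so by (3) the numbers involved have polynomial length. $\square$

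## 5 The Integrality Gap

Since Theorem 6 holds for all nonnegative weights, it yields a guarantee for each individual entry of any fractional solution, whether or not that solution is a vertex. The deduction is a standard duality argument; see Carr and Vempala [3].

**Corollary 7** *For every $x\in\mathfrak L(T)$ there is a random PLS $A\subseteq T$ such that $\Pr[t\in A]=\frac{19}{27}x_t$ for all $t\in T$.*

**Proof:** Let $Q$ be the convex hull of the indicator vectors of the PLSs contained in $T$. We must show that $\frac{19}{27}x\in Q$. If not, then since $Q$ is a rational polytope, some rational vector $c$ satisfies
$$\tfrac{19}{27}\,c\cdot x>\max_Ac(A),$$
where $A$ ranges over these PLSs. Put $w_t=\max\{c_t,0\}$. Every subset of a PLS is a PLS, so $\max_Aw(A)=\max_Ac(A)$. Also $w\cdot x\ge c\cdot x$. Hence $\frac{19}{27}\phi(T,w)>\max_Aw(A)$, contradicting Theorem 6. $\square$

For a router, this means that any fractionally feasible set of demands can be served at $19/27$ of its rate by time-sharing among valid configurations.

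The constant in Theorem 6 and Corollary 7 cannot be raised above $5/6$. Let $n=3$, and let $T$ consist of the twelve entries in Figure 1, each of weight $1$.

| | column 1 | column 2 | column 3 |
|---|---|---|---|
| **row 1** | 1, 2 | 1, 3 | 3 |
| **row 2** | 1, 3 | 1, 2 | 3 |
| **row 3** | 2 | 2 | |

*Figure 1: The colors permitted in each cell*

No line contains more than two of these entries. Giving each the value $1/2$ therefore shows that $\phi(T,w)\ge6$.

A PLS in $T$ uses each color at most twice, so one of size six would use each color exactly twice. If color 1 occupies cells $(1,1)$ and $(2,2)$, then color 2 is confined to row 3. If it occupies $(1,2)$ and $(2,1)$, then color 3 is confined to column 3. So every PLS in $T$ has at most five entries. The same gap occurs in weighted PLSE: take $L$ empty and give weight $0$ to all entries outside $T$.

## 6 Further Work

The best factor obtainable against $\phi(T,w)$ for all nonnegative weights lies between $19/27$ and $5/6$. Inequality (1) is an equality for a line with three values $1/3$, and its correction term vanishes there. A different choice of $h$ therefore cannot improve our constant. On the other hand, Lemma 5 takes no credit for the ability of later matchings to avoid lines that earlier matchings have already used. We expect that a better factor is available.

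**Conjecture 1** *For every $T\subseteq[n]^3$ and all weights $w\ge0$, some PLS $A\subseteq T$ has $w(A)\ge\frac34\,\phi(T,w)$.*

The conjecture holds whenever the linear program has a half-integral optimum $x$. In that case $1-\prod_{t\in\ell\cap U}(1-x_t)\ge\frac34\,x(\ell\cap U)$ for every line $\ell$ and every $U\subseteq T$. So (4) gives $F_r(x)\ge\frac34\,w\cdot x$, and the proof of Lemma 5 uses only the feasibility of $x$. An algorithmic proof of the full conjecture would match, for all nonnegative weights, what the local search of [6, 8] achieves for unit weights.
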